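\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{The Per-hop Latency of Deterministic Packet-oblivious Routing\\ in Wireless Networks of Unknown Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cholvi, Garncarek, Jurdzi\'nski and Kowalski gave a deterministic packet-oblivious algorithm that is stable at an asymptotically optimal injection rate in radio networks of unknown topology. For maximum degree $\Delta$ and identifiers in $\{1,\dots,n\}$, its latency guarantee is $O(\Delta^4\log n)$, even for one-hop routes.

We show that, for light one-hop traffic and $\Delta\ge12$, the best possible latency is
\[
\Delta^2\log n\cdot\min\{\Delta,\sqrt{\log n}\},
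\]
up to factors polylogarithmic in $\Delta$ alone. The upper bound is achieved by a packet-oblivious algorithm. The lower bound allows unlimited memory and control bits. It holds for all deterministic protocols in which nodes are not told the identifiers of their neighbors in advance and transmit only while they store a packet.

We also give a packet-oblivious algorithm that is stable at any fixed fraction below~1 of the rate $1/(e\Delta(\Delta+1))$ of Cholvi et al. Its latency is $O(\Delta^2\log^2n)$ for routes of bounded length and burstiness at most $\log n$. Both algorithms use hardwired tables obtained by the probabilistic method.
\end{abstract}

\section{Introduction}

Adversarial queuing~\cite{BKRSW,AAFLLK} asks two questions about a routing algorithm. The first is which injection rates keep its queues bounded, in which case it is called \emph{stable}. The second is how long a packet may stay in the network, which is called its \emph{latency}. For multi-hop radio networks, where simultaneous transmissions interfere, stability was studied in~\cite{CCK,CCGJK,CGJK}.

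Cholvi et al.~\cite{CGJK} considered \emph{packet-oblivious} algorithms, which keep no history. Their algorithm \textsc{USS-plus-LIS} repeats a schedule given by a \emph{universally strong selector} and needs no knowledge of the topology. In networks of degree $\Delta$ it is stable at all rates below
\[
\rho_0=\frac{1}{e\Delta(\Delta+1)},
\]
and this is optimal up to a constant factor. However, a link can conflict with about $\Delta^2$ others, and the length of the selector is quadratic in that number. The resulting latency bound is $O(\Delta^4\log n)$. With full knowledge of the topology, $O(\Delta^2)$ rounds suffice to serve every link. Here we ask how much of this gap is inherent.

Sending one message over every link is the single-round simulation problem of Alon et al.~\cite{ABLP}. For beeping networks, Garncarek et al.~\cite{GKKM} solved it deterministically in $O(\Delta^2\,\mathrm{polylog}\,n)$ rounds, by repeatedly halving the number of unserved links at each node. Their algorithm relies on memory and on handshakes with the receivers, and neither is available to a packet-oblivious algorithm. Local broadcast, where all neighbors get the same message, was recently studied in~\cite{GJKKM}. On a single channel, Koml\'os and Greenberg~\cite{KG} showed that quadratic time can be avoided when stations fall silent after a success; see~\cite{DK} for dynamic arrivals. That argument is not enough in a multi-hop network, because the nodes that jam a receiver may be kept busy by packets for other receivers.

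The closest lower bound we know is the classical one for superimposed codes and strong selectors~\cite{DR,Rus,Fur,CMS}. A fixed schedule that isolates each of any $\Delta$ nodes has length $\Omega(\min\{n,\Delta^2\log_\Delta n\})$. This bound assumes that the interfering nodes never fall silent, so it does not by itself bound latency.

\paragraph*{Our results}

We prove that every deterministic local-knowledge protocol in which only nodes that store packets transmit has latency
\[
\Omega\left(\Delta^2\log_\Delta n\cdot\min\{\Delta,\sqrt{\log_\Delta n}\}\right),
\]
for $n>\Delta\ge12$. One burst of one-hop packets, at most one per link, is enough. The bound applies to adaptive protocols, and it exceeds the strong selector bound by an unbounded factor.

We match it within a factor $O(\log^{5/2}\Delta)$ for light traffic. Throughout the paper, let
\[
\psi=\min\{\Delta,\ \sqrt{\log n}\,\log\Delta,\ \log n\}.
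\]
Our packet-oblivious algorithm \textsc{Thin-plus-Peel} takes $O(\Delta^2\psi\log n)$ rounds per hop. This holds when routes have at most $L$ links, the burstiness is at most $\log n$, and the rate is at most a small constant times $1/(L\Delta^2\psi)$. For example, when $\Delta=\lceil\log n\rceil$, the optimal latency of light one-hop traffic is $\Delta^2(\log n)^{3/2\pm o(1)}$.

A second algorithm, \textsc{LIS-plus-Rescue}, is stable at rate $(1-\delta)\rho_0$ for any fixed $\delta>0$. For bounded $L$ and burstiness at most $\log n$, it improves the latency bound of~\cite{CGJK} by a factor of order $\max\{\Delta,\Delta^2/\log n\}$. The bounds are compared in Table~\ref{tb:results}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline
Routing algorithm & Injection rate & Latency\\ \hline\hline
\textsc{USS-plus-LIS}~\cite{CGJK} & $(1-\delta)\rho_0$ & $O(\Delta^4\log n)$\\ \hline
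\textsc{LIS-plus-Rescue} & $(1-\delta)\rho_0$ & $O(\Delta^2\log n\cdot\min\{\Delta,\log n\})$\\ \hline
\textsc{Thin-plus-Peel} & $\Omega(1/(\Delta^2\psi))$ & $O(\Delta^2\psi\log n)$\\ \hline
Lower bound ($\Delta\ge12$) & any & $\Omega(\Delta^2\log_\Delta n\cdot\min\{\Delta,\sqrt{\log_\Delta n}\})$\\ \hline
\end{tabular}
\caption{Deterministic packet-oblivious routing with local knowledge, for fixed $\delta$, bounded route length, and burstiness at most $\log n$.}
\label{tb:results}
\end{table}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:selectors} introduces the selectors that we use. Section~\ref{sec:light} presents the algorithm for light traffic and the lower bound, and Section~\ref{sec:heavy} treats higher rates. Section~\ref{sec:conclusions} lists open problems. The Appendix contains a queuing lemma and the proof of the lower bound.

\section{Model and Problem Definition}
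\label{sec:model}

\paragraph*{Wireless radio network}

We use the model of~\cite{CGJK}. The network is a symmetric directed graph of degree at most $\Delta$. Its nodes have distinct IDs in $[n]=\{1,\dots,n\}$, where $n>\Delta\ge2$. We write $N[v]$ for the set consisting of $v$ and its neighbors. Logarithms are binary unless a base is shown.

Rounds are synchronous. A transmission on the link $(u,v)$ succeeds if and only if $u$ uses no other link in that round and no other node of $N[v]$ transmits. A packet leaves its queue exactly when its transmission succeeds, and it is absorbed at its destination.

\paragraph*{Routing protocols}

All protocols are deterministic and have \emph{local knowledge}. A node knows $n$, $\Delta$, its own ID and the round number. It has one queue for each outgoing link, and these links are numbered $1,2,\dots$. It is not told the IDs of its neighbors, although it can read the routes of its packets.

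A protocol is \emph{packet-oblivious} if each node decides which stored packet to transmit, if any, from this knowledge and from the routes and injection times of the packets it currently stores.

Our lower bound holds for the larger class of \emph{non-spontaneous} protocols. Here nodes have unlimited memory, may attach any control information to their transmissions, and may use everything they hear. The only restriction is that a node with empty queues does not transmit.

\paragraph*{Adversaries}

Each packet is injected with a route, which is a simple path. A \emph{$(\rho,b)$-adversary} injects, in any $T$ consecutive rounds, at most $\rho T+b$ packets whose routes contain any given link, where $b\ge1$. We call $\rho$ the \emph{rate} and $b$ the \emph{burstiness}. The \emph{latency} is the supremum of the times from injection to absorption, over all networks and adversaries under consideration. Finite latency implies stability.

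\section{Amortized selectors as transmission schedulers}
\label{sec:selectors}

A universally strong selector gives every contender its fair share of successful rounds. We only require that the \emph{total} shortfall be small. In this respect our notion is a quantitative form of the selectors of~\cite{KG,DGV}, which isolate most elements of a set.

A \emph{table} is a matrix $M\in[R]^{t\times n}$. A \emph{density} is a multiple of $1/R$ in $[0,1]$. A node $u$ with density $p$ \emph{fires} in row $\tau$ if $M_{\tau,u}\le pR$.

\begin{definition}
\label{def:selector}
A table is an \emph{$(\epsilon,\kappa)$-amortized selector} if the following holds for every $A\subseteq[n]$, all positive densities $(p_u)_{u\in A}$, and all intervals of rows $(I_u)_{u\in A}$, possibly empty. If $Y_u$ is the number of rows of $I_u$ in which $u$ is the only member of $A$ that fires, then
\begin{equation}
\label{eq:selector}
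\sum_{u\in A}Y_u\ \ge\ (1-\epsilon)\sum_{u\in A}|I_u|\,p_u\prod_{w\in A\setminus\{u\}}(1-p_w)\ -\ \kappa|A| .
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:exist}
Let $0<\epsilon<1$ and $\kappa\ge\epsilon^{-1}\ln(6nRt^2)$. A uniformly random table is an $(\epsilon,\kappa)$-amortized selector with probability at least $1/2$.
\end{lemma}

\begin{proof}
Fix $A$, the densities and the intervals. Then $Y=\sum_uY_u$ is a sum of independent indicators, one for each row. Its mean $\nu$ is the sum on the right of~\eqref{eq:selector}. Hence
\[
\mathbb{E}\,e^{-\epsilon Y}\le e^{-\nu(1-e^{-\epsilon})}\le e^{-\epsilon(1-\epsilon)\nu}.
\]
By Markov's inequality, \eqref{eq:selector} fails with probability at most $e^{-\epsilon\kappa|A|}\le(6nRt^2)^{-|A|}$. There are at most $(2nRt^2)^d$ choices with $|A|=d$. The total failure probability is therefore at most $\sum_{d\ge1}3^{-d}=1/2$.
\end{proof}

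When $\epsilon=1/2$ and $\sum_{u\in A}p_u\le1/2$, inequality~\eqref{eq:selector} gives
\begin{equation}
\label{eq:quarter}
\sum_{u\in A}Y_u\ \ge\ \frac14\sum_{u\in A}|I_u|\,p_u-\kappa|A| .
\end{equation}

\section{A local-knowledge routing algorithm for light traffic}
\label{sec:light}

We first solve a static problem. Some stored packets are \emph{due}, and nodes can recognize them. Each due packet has to cross its next link, after which it is no longer due. No packet becomes due in the meantime, and only due packets are transmitted. The \emph{load} of a node is the number of due packets it stores. The \emph{demand} of a node is the number of due packets whose next hop it is. Loads and demands never increase.

Let $D$ be the least power of two greater than $\Delta$. Since the network is symmetric, each node belongs to at most $D$ sets $N[v]$. Thus, for every set $U$ of nodes,
\begin{equation}
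\label{eq:symmetry}
\sum_v|N[v]\cap U|\le D|U| .
\end{equation}

Call $h$ \emph{admissible} if it is a power of two and $h\ge C_0D\log n$, where $C_0\ge2$ is a sufficiently large absolute constant. Fix an admissible $h$ and put $\kappa=h/D$. All tables in this section have $R,t\le2^{10}h^3$, so $\kappa\ge2\ln(6nRt^2)$. By Lemma~\ref{lem:exist}, we may take all of them to be $(1/2,\kappa)$-amortized selectors. A table is executed at one row per round.

\subsection{Sweeps}

Each node ranks its due packets $1,2,\dots$ by the number of their next link, breaking ties in a fixed way. A packet's rank may decrease when other packets leave.

A \emph{sweep} is specified by a table with $t$ rows, a number $\mu\ge8$, and a rule that gives each node a density $p$ as a nondecreasing function of its current load. Whenever $p>0$, the number $\ell=pt/\mu$ must be an integer that divides $t$ and is at least the load. Such a node views the sweep as $\ell$ equal \emph{slices}, numbered $\ell,\ell-1,\dots,1$ in order of time. When it fires during slice $y$, it transmits its packet of current rank $y$, if there is one. A sweep requires no memory.

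\begin{lemma}
\label{lem:sweep}
Let $U$ be the set of nodes whose density $p_u$ at the start of a sweep is positive. Call $u\in U$ \emph{steady} if its density at the end is still $p_u$. Let $v$ be a node such that $A=N[v]\cap U$ satisfies $\sum_{u\in A}p_u\le1/2$. Then, at the end of the sweep, the steady nodes store at most $8\kappa|A|/\mu$ due packets with next hop $v$.
\end{lemma}

\begin{proof}
Let $u$ be a steady node that ends with a due packet for $v$. Its density is $p_u$ throughout the sweep. The initial ranks of its packets for $v$ are consecutive. Let $y_0$ be the least of them, and let $y_1$ be the greatest initial rank of such a packet that remains at the end. At most $k_u=y_1-y_0+1$ packets for $v$ remain. Let $I_u$ be the union of the slices $y_1,\dots,y_0$ of $u$, so that $|I_u|p_u=\mu k_u$. For all other $u\in A$, put $k_u=0$ and $I_u=\emptyset$.

Until slice $y$ ends, $u$ transmits only packets of initial rank at least $y$. So, during slice $y$, its packet of current rank $y$ is the remaining packet with the least initial rank that is at least $y$. During $I_u$, this packet exists and has initial rank in $[y_0,y_1]$.

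Densities never increase. Hence every row counted by $Y_u$, with respect to the initial densities, delivers one of these $k_u$ packets to $v$. Therefore $Y_u\le k_u$, and~\eqref{eq:quarter} gives
\[
\sum_uk_u\ge\frac{\mu}{4}\sum_uk_u-\kappa|A| .
\]
The claim follows because $\mu/4-1\ge\mu/8$.
\end{proof}

We use sweeps in two ways. The first turns a bound on loads into a bound on demands.

\begin{lemma}
\label{lem:thin}
Let $1\le\ell\le h$ and $1/2\le\sigma\le h$ be powers of two. If all loads are at most $\ell$, a procedure $\textsc{Thin}(\ell,\sigma)$ makes all demands at most $\sigma$ in $16Dh\ell/\sigma$ rounds.
\end{lemma}

\begin{proof}
Run one sweep with $R=2D$, $\mu=8h/\sigma$ and $t=2D\mu\ell$, in which every node has density $1/(2D)$. All nodes are steady, and Lemma~\ref{lem:sweep} applies to every $v$. The remaining demand is at most $8\kappa D/\mu=\sigma$.
\end{proof}

The second turns a bound on demands into a bound on loads. It uses densities that may be too high for some receivers, so its progress is measured over the whole network.

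\begin{lemma}
\label{lem:peel}
Let $1\le\sigma,\ell\le h$ be powers of two. If all demands are at most $\sigma$, a procedure $\textsc{Peel}(\sigma,\ell)$ makes all loads at most $\ell$ in $O(Dh(\sigma/\ell)\log(nh))$ rounds.
\end{lemma}

\begin{proof}
We repeat a sweep with $R=16\sigma D$, $\mu=64h/\ell$ and $t=\mu R$. Nodes of load at most $\ell$ have density $0$. Any other node $u$ rounds its load up to a power of two $\ell_u$ and uses density $\ell_u/R$. Loads are at most $\sigma D$, so this density is at most $1/16$, and $\ell_u$ divides $t$.

Consider one sweep, with $U$ as in Lemma~\ref{lem:sweep}, and let $\Phi=\sum_{u\in U}\ell_u$ at its start. Call $v$ \emph{crowded} if the initial densities in $N[v]$ add up to more than $1/2$. These sums, taken over all $v$, total at most $D\Phi/R=\Phi/(16\sigma)$. So there are at most $\Phi/(8\sigma)$ crowded nodes, and their total demand is at most $\Phi/8$.

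By Lemma~\ref{lem:sweep} and~\eqref{eq:symmetry}, the number of due packets that steady nodes retain for all other receivers is at most
\[
8\kappa D|U|/\mu=\ell|U|/8\le\Phi/8 .
\]
Thus the steady nodes end with total load at most $\Phi/4$. Each of them has load greater than $\ell_u/2$, so together they contribute at most $\Phi/2$ to $\Phi$. The contribution of every other node drops by at least half. Hence the new value of $\Phi$ is at most $3\Phi/4$. Initially $\Phi\le2n\sigma$, so $O(\log(nh))$ sweeps bring $\Phi$ to $0$.
\end{proof}

\subsection{The \textsc{Thin-plus-Peel} algorithm}

Making the demands $g$ times smaller than the loads takes time proportional to $g$, and it makes peeling $g$ times faster. Balancing the two costs gives part~(a) of the next lemma.

\begin{lemma}
\label{lem:static}
Suppose that all loads are at most $h$. For each of the following bounds, there is a procedure without memory that moves all due packets within that many rounds:
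\[
\text{\rm(a) } O\big(\Delta h\sqrt{\log(nh)}\,\log h\big),\qquad
\text{\rm(b) } O(\Delta h\log n),\qquad
\text{\rm(c) } O(\Delta^2h).
\]
\end{lemma}

\begin{proof}
(a) Let $g\le h$ be the least power of two that is at least $\sqrt{\log(nh)}$. For $\ell=h,h/2,\dots,2g$, run $\textsc{Thin}(\ell,\ell/g)$ and then $\textsc{Peel}(\ell/g,\ell/2)$. Each iteration halves the bound on the loads and takes $O(Dh(g+\log(nh)/g))=O(Dhg)$ rounds. At the end all loads are at most $g$. Then $\textsc{Thin}(g,1/2)$ makes all demands zero in $O(Dhg)$ rounds.

(b) A \emph{pass} lasts $t=24Dh$ rounds. Every node has density $1/(2D)$, and when it fires it transmits its packet of rank $1$, if any. Let $U$ and $U'$ be the sets of nodes with positive load before and after a pass.

A node $u\in U'$ serves its links in order. So the pass splits into intervals $I_{u,v}$, during which its packet of rank $1$ has next hop $v$. For each $v$, apply~\eqref{eq:quarter} to $A=N[v]\cap U$, using $I_{u,v}$ for the neighbors $u\in U'$ of $v$ and empty intervals otherwise. Every counted row delivers a packet of a node in $U'$. Summing over $v$ and using~\eqref{eq:symmetry}, we get
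\[
h|U'|\ \ge\ \frac{t}{8D}|U'|-\kappa D|U|\ =\ 3h|U'|-h|U| .
\]
Thus $|U'|\le|U|/2$, and $\lfloor\log n\rfloor+1$ passes suffice.

(c) For $y=1,\dots,\Delta$, execute a table with $16Dh$ rows at density $1/(2D)$. A node that fires transmits a due packet on its $y$-th link, if it has one. For a link $(u,v)$, apply~\eqref{eq:quarter} with $A=N[v]$, with $I_u$ the whole table, and with all other intervals empty. The link gets at least $2h-h=h$ rounds without interference.
\end{proof}

Take the least admissible $h$, so that $h=\Theta(\Delta\log n)$. The fastest of the three procedures then takes $O(\Delta^2\psi\log n)$ rounds. Indeed, if $\Delta\ge\sqrt{\log n}$ then $\log h=O(\log\Delta)$, and otherwise $\psi=\Delta$ and~(c) applies. Figure~\ref{fig:light} turns this procedure into a routing algorithm.

\begin{figure}[t]
\begin{mdframed}
\begin{enumerate}
\item Let $h$ be the least admissible number, and let $T$ be the length of the fastest procedure in Lemma~\ref{lem:static}. Divide time into epochs of $T$ rounds.
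\item A packet that was injected in epoch $j$ and waits at the $a$-th link of its route is due during epoch $j+a$.
\item In every epoch, run the procedure on the due packets.
\end{enumerate}
\end{mdframed}
\caption{The \textsc{Thin-plus-Peel} algorithm.}
\label{fig:light}
\end{figure}

\begin{theorem}
\label{th:light}
There is an absolute constant $\alpha>0$ with the following property. The packet-oblivious algorithm \textsc{Thin-plus-Peel} has latency $O(L\Delta^2\psi\log n)$ against every $(\rho,b)$-adversary with routes of at most $L$ links, $\rho\le\alpha/(L\Delta^2\psi)$ and $b\le\log n$.
\end{theorem}

\begin{proof}
Whether a packet is due depends only on its route, its injection time, its location and the round number. So the algorithm is packet-oblivious.

The packets due on a link in a given epoch were injected during the preceding $L$ epochs. For small enough $\alpha$, there are at most $\rho LT+b\le2\log n$ of them. All loads are then at most $2\Delta\log n\le h$, and Lemma~\ref{lem:static} moves all due packets. By induction, a packet injected in epoch $j$ crosses its $a$-th link in epoch $j+a$. The latency is at most $(L+1)T$.
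\end{proof}

\subsection{Near-optimality of the \textsc{Thin-plus-Peel} algorithm}

The factor $\sqrt{\log n}$ arose from balancing two particular procedures. Our main result shows that it is unavoidable, up to powers of $\log\Delta$.

\begin{theorem}
\label{th:lower}
There is an absolute constant $\beta>0$ with the following property. Let $n>\Delta\ge12$, and consider any deterministic non-spontaneous protocol with local knowledge. There are a network of degree at most $\Delta$ with IDs in $[n]$, and a set of one-hop packets injected at the start, at most one per link, whose delivery takes at least
\[
\beta\,\Delta^2\log_\Delta n\cdot\min\{\Delta,\sqrt{\log_\Delta n}\}
\]
rounds.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

We outline the idea, ignoring constants and writing $s=\log_\Delta n$. Give each sender $J$ packets, for $J$ receivers of its own. With $\Delta$ well-chosen neighbors at each receiver, the adversary can hold back one of these packets for $J\Delta^2s$ rounds. But the jamming neighbors must themselves be kept from finishing.

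A set of senders has enough links to keep itself jammed for $\Delta^2s/J$ rounds. We therefore stack $J^2$ layers of senders. Each layer is jammed by the previous one for as long as that one lasts, and then jams itself for one more period. Each layer is smaller than the previous one by a factor $\Delta^{O(1)}$. So there is room for $s$ layers, which allows $J=\min\{\Delta,\sqrt s\}$.

The injections in Theorem~\ref{th:lower} are available to a $(\rho,1)$-adversary for every $\rho\ge0$. Comparing the two theorems gives the following.

\begin{corollary}
Let $\Delta\ge12$, $\rho\le\alpha/(\Delta^2\psi)$ and $b\le\log n$. Against $(\rho,b)$-adversaries with one-hop routes, the latency of \textsc{Thin-plus-Peel} is at most $O(\log^{5/2}\Delta)$ times that of any deterministic non-spontaneous protocol with local knowledge.
\end{corollary}

\section{A local-knowledge routing algorithm for higher traffic}
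\label{sec:heavy}

To approach the rate $\rho_0$, we spend most rounds on a fixed schedule with the Longest-In-System (LIS) policy. A short stretch of that schedule may starve a link completely. However, the total shortfall of the links entering any one node is small. So the packets that fall behind form an instance with small demands, which can be cleared quickly.

\begin{lemma}
\label{lem:rescue}
If $h$ is admissible and all demands are at most $h$, a procedure $\textsc{Rescue}(h)$ without memory moves all due packets in $O(\Delta h\log(nh))$ rounds.
\end{lemma}

\begin{proof}
Run $\textsc{Peel}(h,h)$ and then the procedure of Lemma~\ref{lem:static}(b).
\end{proof}

To make \textsc{Rescue} well defined on all inputs, we let nodes with load above $hD$ stay silent.

Fix $0<\delta<1$ and an integer $L\ge1$, and put $m=\lceil5/\delta\rceil$ and $\epsilon=1/m$. Let $\gamma$ be a large constant depending on $\delta$ and $L$.
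\begin{itemize}
\item If $\Delta\le\log n$, put $t_0=\lceil\gamma\Delta\log n\rceil$.
\item If $\Delta>\log n$, put $t_0=\lceil\gamma^2\Delta\log^2n\rceil$, and let $h$ be the least power of two that is at least $\gamma D\log n$.
\end{itemize}
In both cases, define
\[
c=\frac{(1-\epsilon)t_0}{e(\Delta+1)},\qquad
\kappa_0=\epsilon^{-1}\ln\big(6n(\Delta+1)(\Delta t_0)^2\big).
\]
For fixed $\delta$, both $\kappa_0$ and $\log(nh)$ are $O(\log n+\log\gamma)$. So we can choose $\gamma$ large enough that
\begin{equation}
\label{eq:c}
\epsilon c\ge\max\{\log n,\,2\kappa_0\}.
\end{equation}
In the second case we can also ensure that $h$ is admissible, that $h\ge Lm^L(\Delta+1)\kappa_0$, and that $\textsc{Rescue}(h)$ takes at most $\epsilon\Delta t_0$ rounds. The algorithm is shown in Figure~\ref{fig:heavy}.

\begin{figure}[t]
\begin{mdframed}
\begin{enumerate}
\item Take an $(\epsilon,\kappa_0)$-amortized selector with $R=\Delta+1$ and $\Delta t_0$ rows. Cut it into blocks $0,\dots,\Delta-1$ of $t_0$ consecutive rows.
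\item Epoch $i$ begins with $\Delta$ executions of block $i\bmod\Delta$, at density $1/(\Delta+1)$. A node that fires in the $y$-th execution transmits the oldest packet waiting at its $y$-th link, if any.
\item If $\Delta>\log n$, epoch $i$ ends with $\textsc{Rescue}(h)$. A packet that was injected in epoch $j$ and waits at the $a$-th link of its route is due if $a\le L$ and $i=j+m^L-m^{L-a}$.
\end{enumerate}
\end{mdframed}
\caption{The \textsc{LIS-plus-Rescue} algorithm, with parameters $\delta$ and $L$.}
\label{fig:heavy}
\end{figure}

\begin{theorem}
\label{th:heavy}
The packet-oblivious algorithm \textsc{LIS-plus-Rescue} is stable against every $(\rho,b)$-adversary with $\rho\le(1-\delta)\rho_0$. If, moreover, $b\le\log n$ and routes have at most $L$ links, its latency is
\[
O(\Delta^2\log n\cdot\min\{\Delta,\log n\}),
\]
where the constant depends only on $\delta$ and $L$.
\end{theorem}

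\begin{proof}
An epoch has length $T\le(1+\epsilon)\Delta t_0$, so
\begin{equation}
\label{eq:rate}
\rho T\le\frac{(1-5\epsilon)(1+\epsilon)}{1-\epsilon}\,c\le(1-3\epsilon)c .
\end{equation}
Let $(u,v)$ be the $y$-th link of $u$. Call a round \emph{clear} for this link if it belongs to the $y$-th execution in step~2 and $u$ is the only node of $N[v]$ that fires. We will use Lemma~\ref{lem:deadline} of Appendix~\ref{app:aux}. Note that $p(1-p)^\Delta\ge1/(e(\Delta+1))$ for $p=1/(\Delta+1)$.

\emph{Stability.} Any $\Delta$ consecutive epochs use every block. Apply~\eqref{eq:selector} with $A=N[v]$, with $I_u$ the whole table, and with all other intervals empty. By~\eqref{eq:c}, the link has at least $\Delta c-(\Delta+1)\kappa_0\ge(1-\epsilon)\Delta c$ clear rounds in those epochs.

Group the epochs into frames of $r\Delta$ epochs, where $r=\lceil b/(\epsilon c)\rceil$. In each frame, every link has at least $c'=(1-\epsilon)r\Delta c$ clear rounds. By~\eqref{eq:rate}, the number of packets injected for the link in a frame is at most $(1-2\epsilon)r\Delta c\le(1-1/m)c'$.

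Apply Lemma~\ref{lem:deadline} with $c'$ and with the actual maximum route length $L'$. All deficits are zero, so by induction all deadlines of that lemma are met. The latency is at most $m^{L'}r\Delta T$, which proves stability.

\emph{Latency when $\Delta\le\log n$.} Since $b\le\log n$, we have $r=1$. The bound just obtained is then $O(\Delta^3\log n)$.

\emph{Latency when $\Delta>\log n$.} Now take single epochs as frames. By~\eqref{eq:c} and~\eqref{eq:rate}, we have $\rho T+b\le(1-1/m)c$.

Fix an epoch and a node $v$. Apply~\eqref{eq:selector} with $A=N[v]$, taking $I_u$ to be the current block if the link $(u,v)$ has fewer than $c$ clear rounds, and empty otherwise. This shows that the deficits of the links entering $v$ add up to at most $(\Delta+1)\kappa_0$.

Suppose that all deadlines before epoch $i$ were met. The packets that are due in step~3 are exactly those with an unmet deadline in epoch $i$. By Lemma~\ref{lem:deadline}, every demand is at most $Lm^L(\Delta+1)\kappa_0\le h$. So Lemma~\ref{lem:rescue} moves all these packets. By induction all deadlines are met, and the latency is at most $m^LT=O(\Delta^2\log^2n)$.
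\end{proof}

\section{Conclusions and future work}
\label{sec:conclusions}

For light one-hop traffic and $\Delta\ge12$, we determined the latency of deterministic packet-oblivious routing with local knowledge within a factor $O(\log^{5/2}\Delta)$. Memory and control bits cannot gain more than that factor, as long as nodes with empty queues stay silent. For routes of bounded length and small burstiness, latency $O(\Delta^2\log^2n)$ is compatible with almost the full injection rate of~\cite{CGJK}.

Several questions remain. At rates of order $1/\Delta^2$, we do not know whether $\log^2n$ can be replaced by $\log^{3/2}n$. The constant in Theorem~\ref{th:heavy} is exponential in $L$, as in the analysis of LIS in~\cite{AAFLLK,CGJK}. Our tables are easy to sample, but we have no explicit construction. Finally, the lower bound uses the fact that a jammer does not know whom it is jamming. It would be interesting to know the optimal latency when nodes are given the IDs of their neighbors.

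\appendix

\section{Auxiliary Lemma}
\label{app:aux}

The next lemma adapts the analysis of LIS by Andrews et al.~\cite{AAFLLK}, also used in~\cite{CGJK}, to links that may get less than their share of rounds.

Let time be divided into \emph{frames}, let $m\ge2$ be an integer, and let $c>0$. Assume that routes have at most $L$ links. Assume also that, among the packets injected in one frame, at most $(1-1/m)c$ use any given link. Each link has \emph{clear} rounds, in each of which its oldest waiting packet, if any, crosses it. Packets may advance in other rounds too.

The \emph{deficit} of a link in a frame is $c$ minus its number of clear rounds in that frame, or $0$ if this difference is negative. Put $d_a=m^L-m^{L-a}$ for $0\le a\le L$. A packet injected in frame $j$ has the end of frame $j+d_a$ as its \emph{deadline} for crossing its $a$-th link. If all deadlines are met, the latency is at most $m^L$ frames.

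\begin{lemma}
\label{lem:deadline}
Suppose that all deadlines before frame $i$ were met, and let $z$ be a link. After the clear rounds of $z$ in frame $i$, consider the packets that have not crossed $z$ and whose deadline for $z$ is in frame $i$. They all wait at $z$. Their number is at most $L$ times the total deficit of $z$ in the last $m^L$ frames, including frame $i$.
\end{lemma}

\begin{proof}
Fix $a\in[L]$ and put $j=i-d_a$. Suppose that some packet injected in frame $j$ has $z$ as its $a$-th link and has not crossed it. It has been waiting at $z$ at least since the end of frame $j+d_{a-1}$. Hence, in each clear round of the last $d_a-d_{a-1}$ frames, $z$ was crossed by a packet injected in frame $j$ or earlier.

When those frames began, all packets injected up to frame $j+d_{a-1}-d_L$ had been absorbed. So the number of packets injected up to frame $j$ that still had to cross $z$ was at most
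\[
(d_L-d_{a-1})(1-1/m)c\ \le\ m^{L-a+1}(1-1/m)c\ =\ (d_a-d_{a-1})c .
\]
The number of them that remain is therefore at most the total deficit of $z$ in these $d_a-d_{a-1}\le m^L$ frames. Summing over $a$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

In a clique on $\Delta+1$ nodes, at most one transmission succeeds per round. So delivering one packet per link takes at least $\Delta(\Delta+1)$ rounds. This proves the theorem when $\log_\Delta n<40$. From now on assume that $\log_\Delta n\ge40$, and put
\[
s=\left\lfloor\frac{\log_\Delta n}{40}\right\rfloor,\qquad
J=\min\left\{\left\lfloor\frac{\Delta}{12}\right\rfloor,\lfloor\sqrt s\rfloor\right\},\qquad
q=\left\lfloor\frac{\Delta}{12J}\right\rfloor,\qquad
k=qJ .
\]
These are positive integers, with $J\le k$ and $\Delta/24\le k\le\Delta/12$. We consider $H=J^2\le s$ consecutive \emph{phases} of $qks$ rounds each, for a total of
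\[
T=Jk^2s
\]
rounds. It suffices to keep one packet undelivered for $T$ rounds.

A \emph{chunk} is a nonempty subset of $[T]$ with at most $s$ elements. Put $E=\Delta^{3s}$. There are at most $(eT/s)^s\le E$ chunks, and in particular $T\le E$.

\subsection{Senders and jammers}

Take $\lfloor n/(\Delta+1)\rfloor\ge\Delta^{38s}$ disjoint sets of $\Delta+1$ IDs. In each set, one ID is a \emph{sender} $x$, another $J$ are its \emph{receivers} $v_{x,1},\dots,v_{x,J}$, and the rest are spare. For $j\in[J]$, the $j$-th link of $x$ leads to $v_{x,j}$. We denote this link by $(x,j)$ and inject one packet for it at the start.

The final network will contain some of the senders, together with their receivers. Each $v_{x,j}$ will also be adjacent to a set $A(x,j)$ of other senders, called its \emph{jammers}. Leaves with spare IDs will bring the degree of every sender to exactly $\Delta$.

No neighbor of a sender ever has a packet to transmit, so senders hear only silence. Moreover, the initial knowledge of a sender does not depend on the sets $A(x,j)$. Therefore \emph{the actions of a sender are determined by the outcomes of its own earlier transmissions}. This lets us simulate the senders before the network is fixed.

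In such a simulation, let $S_x$ be the set of rounds in which $x$ transmits. Let $S_{x,j}\subseteq S_x$ be the set of rounds in which it transmits its packet on $(x,j)$ and uses no other link. For fixed $x$, the sets $S_{x,j}$ are disjoint. A set $B$ of senders \emph{covers} a set of rounds if that set is contained in $\bigcup_{y\in B}S_y$. For a nonempty set $P$ of senders, let $f_\tau(P)$ be the fraction of its members that transmit in round $\tau$.

\subsection{Two covering lemmas}

The two lemmas below hold for arbitrary sets $S_x$ and disjoint subsets $S_{x,j}$. Their use of chunks comes from the own-subset method for cover-free families~\cite{EFF,Fur}. The removal of heavy senders in the first proof is in the spirit of~\cite{Rus}. The additional requirement here is that no sender be used too often.

The first lemma says that almost all of any large set of senders can keep itself jammed for one phase.

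\begin{lemma}
\label{lem:self}
Let $K$ be the set of rounds of a phase, and let $P$ be a set of senders. There are $P'\subseteq P$ with $|P\setminus P'|\le\Delta E$, and sets $C(x,j)\subseteq P'\setminus\{x\}$ for $x\in P'$ and $j\in[J]$, such that:
\begin{enumerate}
\item $C(x,j)$ covers $S_{x,j}\cap K$ and has at most $2k$ members;
\item each sender belongs to at most $3k$ of the sets $C(x,j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a set of senders, call a round of $K$ \emph{private} to a member if that member is the only one that transmits in it. Start from any $q$ senders, and repeatedly remove one that has more than $ks$ private rounds in the current set. The sets of private rounds at the times of removal are disjoint, and $|K|=qks$. So fewer than $q$ senders are removed. What remains is a \emph{group}: a nonempty set of at most $q$ senders, each with at most $ks$ private rounds.

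Extract disjoint groups from $P$ until fewer than $q$ senders are outside all groups. For each grouped sender $x$ and each $j$, partition the private rounds of $x$ in $S_{x,j}$ into as few chunks as possible. We say that $x$ \emph{lists} these chunks. It lists at most $k$ chunks for each $j$, and at most $k+J\le2k$ in total.

While some chunk is listed by exactly one remaining sender, delete the whole group of that sender. Each chunk causes at most one deletion. Let $P'$ be the union of the remaining groups. Then $|P\setminus P'|\le q+qE\le\Delta E$.

For each chunk that is still listed, arrange the senders of $P'$ that list it in a cycle. The cycle has length at least two. Let $C(x,j)$ consist of the other members of the group of $x$, together with the predecessor of $x$ for each chunk that $x$ lists for $j$.

The group covers the rounds of $S_{x,j}\cap K$ that are not private, and the predecessors cover the rest. Also $|C(x,j)|\le q-1+k\le2k$. Finally, a sender is used at most $(q-1)J\le k$ times as a group member, and at most $2k$ times as a predecessor.
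\end{proof}

The second lemma covers the whole past of a link, provided that the link was not tried too often in rounds in which few senders transmit.

\begin{lemma}
\label{lem:past}
Let $K\subseteq[T]$, and let $P$ be a set of more than $2k$ senders. Let $(p_\tau)_{\tau\in K}$ satisfy $|f_\tau(P)-p_\tau|\le1/k$. Call a link $(x,j)$ \emph{light} if
\[
\sum_{\tau\in S_{x,j}\cap K}e^{-kp_\tau}\le ks .
\]
There are $P'\subseteq P$ with $|P\setminus P'|\le E$, and sets $B(x,j)\subseteq P\setminus\{x\}$ for the light links with $x\in P'$, such that:
\begin{enumerate}
\item $B(x,j)$ covers $S_{x,j}\cap K$ and has at most $9k$ members;
\item each sender belongs to at most $10k^2J$ of the sets $B(x,j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We go through the light links of the senders in $P$ and pick at most $k$ senders for each. A member of $P$ is \emph{available} for $(x,j)$ if it differs from $x$ and has so far been picked for fewer than $2k^2J$ links. There are at most $kJ|P|$ picks in total. So at most $|P|/(2k)+1<|P|/k$ senders are unavailable.

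It follows that a fraction at least $p_\tau-2/k$ of the available senders transmit in round $\tau$. Pick $k$ available senders independently and uniformly. They leave $\tau$ uncovered with probability at most $e^{2-kp_\tau}$. Hence some choice leaves at most $e^2ks<8ks$ rounds of $S_{x,j}\cap K$ uncovered, and we fix such a choice. Partition the uncovered rounds into at most $8k$ chunks, which $x$ lists.

Let $P'$ consist of the senders in $P$ that are not the only sender listing some chunk. Then $|P\setminus P'|\le E$. For each chunk, arrange all senders of $P$ that list it in a cycle. For $x\in P'$, let $B(x,j)$ consist of the senders picked for $(x,j)$ and the predecessors of $x$ for the chunks of $(x,j)$. This gives the first property. Each sender is used at most $2k^2J+8kJ\le10k^2J$ times, which gives the second.
\end{proof}

\subsection{The layers}

At the start of phase $i$ we have a \emph{pool} $P_i$ of senders and \emph{layers} $Z_1,\dots,Z_{i-1}$, all disjoint. Each link $(x,j)$ of these senders is either \emph{open} or \emph{sealed}. A sealed link has received its final set of jammers $A(x,j)$, which lies in the layers. All links of senders in the layers are sealed. Initially, $P_1$ contains all senders and all links are open.

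We simulate phase $i$ for the pool and the layers by the following rule:
\begin{quote}
A transmission on an open link fails. A transmission on a sealed link $(x,j)$, in a round of $S_{x,j}$, fails if and only if a member of $A(x,j)$ transmits in that round.
\end{quote}
As always, a sender that uses several links at once fails on all of them.

For each round $\tau$ of phase $i$, define $p_\tau=f_\tau(P_i)$. Let $K_i$ be the set of rounds of the first $i$ phases, and define the \emph{weight}
\[
W_i(x,j)=\sum_{\tau\in S_{x,j}\cap K_i}e^{-kp_\tau}.
\]
It is nondecreasing in $i$, and $W_0=0$. We maintain three invariants for $1\le i\le H+1$.

\begin{enumerate}
\item[(I1)] $|P_i|\ge\Delta^{38s-10(i-1)}$.
\item[(I2)] $|f_\tau(P_i)-p_\tau|\le(i-1)/(kH)$ for all $\tau\in K_{i-1}$.
\item[(I3)] A link $(x,j)$ with $x\in P_i$ is open if and only if $W_{i-1}(x,j)\le ks$. Each open link has a \emph{reserve} $B_{i-1}(x,j)\subseteq Z_{i-1}$ of at most $9k$ senders that covers $S_{x,j}\cap K_{i-1}$.
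\end{enumerate}

They hold for $i=1$, with $Z_0$ and all reserves empty. Assume that they hold for some $i\le H$, and simulate phase $i$. By~(I1), we have $|P_i|\ge\Delta^{28s}\ge\Delta^{25}E$. We now take four steps.

\paragraph*{Step 1: finding covers.}
Apply Lemma~\ref{lem:self} to $P_i$ and phase $i$. Apply Lemma~\ref{lem:past} to $P_i$ and $K_i$; its hypothesis follows from~(I2) and the definition of $p_\tau$. Let $X$ be the set of senders excluded by either lemma, so that $|X|\le(\Delta+1)E$.

Each $x\in P_i\setminus X$ now has a set $C(x,j)$ for every $j$, and a set $B_i(x,j)$ for every $j$ with $W_i(x,j)\le ks$. Let $F(x)$ be the union of these sets and $\{x\}$. Then $|F(x)|\le1+11kJ\le\Delta^2$. Each sender lies in at most $1+3k+10k^2J\le\Delta^3$ of the sets $F(x)$. So each $F(x)$ meets $F(x')$ for at most $\Delta^5$ senders $x'$, including $x$ itself.

\paragraph*{Step 2: sampling.}
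Put $\eta=\Delta^{-3}$ and $r=\lfloor|P_i|/\Delta^9\rfloor\ge\Delta^{16}E$. Draw $r$ members of $P_i$ independently and uniformly. Call a draw \emph{spoiled} if it lies in $X$, or if its set $F$ meets that of another draw outside $X$. A given draw is spoiled with probability at most
\[
\frac{|X|+r\Delta^5}{|P_i|}\le2\Delta^{-4}\le\frac{\eta}{6}.
\]
By Markov's inequality, more than $\eta r$ draws are spoiled with probability at most $1/6$.

For each $\tau\in K_i$, consider the fraction of the draws that transmit in $\tau$. By Chebyshev's inequality, the probability that one of these fractions differs from $f_\tau(P_i)$ by more than $\eta$ is at most $T/(4r\eta^2)<1/2$.

Fix an outcome in which neither bad event occurs, and let $Q$ be the set of unspoiled draws. The sets $F(x)$ for $x\in Q$ are pairwise disjoint, and $|Q|\ge(1-\eta)r$. Deleting a fraction at most $\eta$ of a collection changes any frequency by at most $\eta$. Hence $|f_\tau(Q)-f_\tau(P_i)|\le2\eta$ for all $\tau\in K_i$.

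\paragraph*{Step 3: the new layer and the new pool.}
Apply Lemma~\ref{lem:self} again, now to $P_i\setminus Q$ and phase $i$. Call the resulting subset $Z_i$ and the resulting covers $C'(x,j)$. Put
\[
P_{i+1}=\{x\in Q:\ F(x)\setminus\{x\}\subseteq Z_i\}.
\]
The senders of $P_i$ outside $Z_i\cup P_{i+1}$ are discarded. They have not been used as jammers or reserves, so this does not affect the simulation of any other sender.

For $x\in Q$, the sets $F(x)\setminus\{x\}$ are disjoint subsets of $P_i\setminus Q$. Therefore $|Q\setminus P_{i+1}|\le\Delta E\le\eta|Q|$. It follows that
\[
|P_{i+1}|\ge(1-\eta)^2r\ge\frac{|P_i|}{\Delta^{10}}
\qquad\text{and}\qquad
|f_\tau(P_{i+1})-f_\tau(P_i)|\le3\eta\le\frac1{kH}
\]
for all $\tau\in K_i$. The last inequality uses $kH\le(\Delta/12)^3$. This proves (I1) and~(I2) for $i+1$.

\paragraph*{Step 4: sealing.}
For $x\in Z_i$, seal every open link $(x,j)$ with
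\[
A(x,j)=B_{i-1}(x,j)\cup C'(x,j).
\]
For $x\in P_{i+1}$, seal every open link that has $W_i(x,j)>ks$ with
\[
A(x,j)=B_{i-1}(x,j)\cup C(x,j).
\]
All these jammers lie in $Z_{i-1}\cup Z_i$. Each link that stays open gives up its old reserve and takes $B_i(x,j)\subseteq Z_i$ instead. This proves (I3) for $i+1$.

\subsection{The network}

After phase $H$, seal each remaining open link with $A(x,j)=B_H(x,j)$. The network consists of the senders in $Z_1\cup\dots\cup Z_H\cup P_{H+1}$, their receivers, and the padding leaves.

\paragraph*{Degrees.}
A receiver has at most $1+9k+2k\le12k\le\Delta$ neighbors. Senders in $P_{H+1}$ are not jammers.

Consider a sender $y\in Z_i$. It can be a jammer only through a set constructed after phase $i$, in Step~1 or Step~3 of that phase. It belongs to at most $3k$ of the sets $C'$. It also belongs to $F(x)$ for at most one $x\in P_{i+1}$, which accounts for at most $J$ further receivers. Together with its own receivers, it has at most $3k+2J\le\Delta$ neighbors. Its $\Delta-J$ spare IDs suffice to pad its degree to $\Delta$.

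\paragraph*{The simulation is the real execution.}
We use induction on the rounds $\tau\le T$. Suppose that all outcomes before round $\tau$ agree with the simulation. Then all senders act in round $\tau$ as simulated. Let $\tau\in S_{x,j}$.

If $(x,j)$ was already sealed in round $\tau$, the simulation used the true collision rule at $v_{x,j}$. If it was open, the simulation declared a failure. By Step~4 and~(I3), the set $A(x,j)$ covers every round of $S_{x,j}$ in which the link was open. So a jammer of $v_{x,j}$ transmits in round $\tau$, and the real transmission fails too. This completes the induction.

\paragraph*{A packet survives.}
By~(I2) and the inequality $(1+z)e^{-z}\le1$,
\[
\frac1{|P_{H+1}|}\sum_{x\in P_{H+1}}\sum_{j=1}^JW_H(x,j)
\ \le\ \sum_{\tau=1}^Tf_\tau(P_{H+1})\,e^{-kp_\tau}
\ \le\ \frac1k\sum_{\tau=1}^T(1+kp_\tau)\,e^{-kp_\tau}
\ \le\ \frac Tk\ =\ Jks .
\]
Hence some link $(x,j)$ with $x\in P_{H+1}$ has $W_H(x,j)\le ks$. By~(I3), it was open in all phases. Its packet is therefore still undelivered after
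\[
T=Jk^2s=\Omega\left(\Delta^2\log_\Delta n\cdot\min\{\Delta,\sqrt{\log_\Delta n}\}\right)
\]
rounds. If a connected network is required, keep only the component that contains $x$. \qed

\end{document}
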